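# NOTE ON THE LIKELIHOOD COST OF A CONVERGENT ESTIMATE FOR NONIDENTIFIABLE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

> Redner showed that the maximum likelihood estimate approaches the set of parameters representing the true distribution. We ask how much log likelihood must be given up to converge almost surely to a single point. For compact families whose normalized scores satisfy Donsker and moment conditions, $(1+o(1))\log\log N$ is enough. A smooth normal family shows that this is sharp, even if the loss is measured from the true parameter. For $m$-component mixtures from a one-parameter exponential family such as the normal or Poisson, with $k<m$ true components interior to a compact parameter interval, we find the best constant in front of $\log\log N$. It is a covering radius, of exact order $(m-k)^{-2}$.

*Key words and phrases.* Consistency, law of the iterated logarithm, maximum likelihood, mixtures, nonidentifiability.

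**1. Introduction.** Wald [18] proved that estimates of high likelihood are consistent when the parameter is identifiable. Redner [16] dropped identifiability and obtained convergence to a set (see also Feng and McCulloch [6] and Chen [1]). This leaves open whether a good choice among the estimates of nearly maximal likelihood would settle on one point of the set. We show that in general no choice does, and we measure the likelihood that must be given up to obtain one that does.

Let $X_1,X_2,\dots$ be independent with density $f(x,\theta_0)$ relative to $\mu$, where $\theta_0\in\Omega$. Let $C$ be the set of parameters giving the same distribution as $\theta_0$. For $N\ge3$ put $b_N=\log\log N$ and

$$\Lambda_N(\theta)=\sum_{i=1}^N\log\frac{f(X_i,\theta)}{f(X_i,\theta_0)},\qquad R_N(\theta)=\max_\Omega\Lambda_N-\Lambda_N(\theta).$$

The *cost* of a sequence $\bar\theta_N$ is $\limsup R_N(\bar\theta_N)/b_N$. An estimate is *convergent* if, whatever $\theta_0$ may be, it converges in $\Omega$ with probability one.

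Let $H$ be the $L^2$ space of the true distribution, with distance $d$, and let $h_\theta=f(\cdot,\theta)/f(\cdot,\theta_0)-1$. We use three assumptions.

ASSUMPTION 1. $\Omega$ is a compact metric space, and $f(x,\theta)$ is positive and continuous in $\theta$ for each $x$.

ASSUMPTION 2. Each $h_\theta$ is in $H$, and $\mathcal S=\{h_\theta/\|h_\theta\|:\theta\notin C\}$ is a Donsker class with an envelope $F$ satisfying $EF(X_1)^4<\infty$.

For $\theta^*\in C$, let $T(\theta^*)$ be the cone of limits in $H$ of sequences $h_{\theta_n}/\epsilon_n$ with $\theta_n\to\theta^*$ and $\epsilon_n\to0+$. Let $T$ be the union of these cones.

ASSUMPTION 3. For every $u\in T$ and every sequence $\epsilon_n\to0+$ there are $\theta_n$ with $h_{\theta_n}/\epsilon_n\to u$.

Two known results are our starting point. Put $\lambda_N=(2b_N/N)^{1/2}$ and $\nu_N(s)=(N\lambda_N)^{-1}\sum_{i\le N}s(X_i)$.

THEOREM 1. (Redner). *Under Wald's conditions other than identifiability, an estimate with $\Lambda_N(\bar\theta_N)\ge\log c>-\infty$ for all $N$ is almost surely eventually in each neighborhood of $C$.*

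THEOREM 2. (Dudley and Philipp [5]). *Let $\mathcal S$ be a Donsker class of centered functions with a square integrable envelope. With probability one, $\{\nu_N\}$ is relatively compact for uniform convergence on $\mathcal S$, and its limit points are exactly the maps $s\mapsto\langle z,s\rangle$ with $\|z\|\le1$.*

Section 2 shows that under Assumptions 1 and 2 there is a convergent estimate of cost at most 1. It then gives a smooth family in which 1 is sharp and no convergent estimate satisfies the hypothesis of Theorem 1, even with $c$ depending on $\theta_0$ and on the sample. Section 3 finds the least cost for one-parameter exponential mixtures with interior true components, and attains it with one estimate.

The closest earlier work is that of Gassiat and van Handel [8]. They used the compact law of the iterated logarithm to bound likelihood ratios between nested models from below, and deduced that $\log\log N$ is the minimal order of a penalty for consistent order estimation. Theorem 5 below is a localized form of their argument. Lemma 1 uses an inequality of Gassiat [7]. Score cones for mixtures go back to Dacunha-Castelle and Gassiat [3] and Liu and Shao [15], and Le, Pham, Rinaldo and Ho [13] recently used them to obtain weak limits of the overfitted estimate. These papers do not treat convergence to a point of $C$. The contributions of this note are Theorems 3, 4, 6 and 7.

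**2. The cost of improving Redner's theorem.** We begin with an expansion of the likelihood. Say that a subsequence of sample sizes has *type* $z$ if along it, for every $M$,

$$\Lambda_N(\theta)/b_N=\|z\|^2-\|z-h_\theta/\lambda_N\|^2+o(1)\quad\text{uniformly for }\|h_\theta\|\le M\lambda_N.\tag{1}$$

LEMMA 1. *Under Assumptions* 1 *and* 2 *the following hold with probability one.*

(a) *For every $M$, the points with $\Lambda_N(\theta)\ge-Mb_N$ satisfy $\|h_\theta\|=O(\lambda_N)$ uniformly, and they eventually all lie in any given neighborhood of $C$.*

(b) *Every subsequence contains one of type $z$ for some $\|z\|\le1$. Every $z$ with $\|z\|\le1$ is the type of some subsequence.*

PROOF. By continuity and separability, $\Lambda_N$ almost surely vanishes on all of $C$. Write $s_-$ for the negative part of $s$. The classes $\{s^2\}$ and $\{s_-^2\}$, $s\in\mathcal S$, obey the uniform strong law [17, Section 2.10]. The closure of $\mathcal S$ in $H$ is compact and consists of centered unit vectors, so $\inf_{\mathcal S}\|s_-\|>0$. Theorem 2 and the inequality $\log(1+x)\le x-x_-^2/2$ now give, for large $N$ and all $\theta$,

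$$\Lambda_N(\theta)\le N\big(c_1\lambda_N\|h_\theta\|-c_2\|h_\theta\|^2\big),\qquad c_2>0.$$

Since $N\lambda_N^2=2b_N$, the first part of (a) follows. By Fatou's lemma $\|h_\theta\|$ is lower semicontinuous. It is therefore bounded away from zero outside any open neighborhood of $C$, which gives the second part.

The moment condition implies $\lambda_N\max_{i\le N}F(X_i)\to0$. Expanding the logarithm, with $u=h_\theta/\lambda_N$ bounded in $H$, we obtain uniformly

$$\Lambda_N(\theta)/b_N=2\nu_N(u)-\|u\|^2+o(1).$$

Theorem 2 then gives (b). ∎

In particular $\limsup(\max_\Omega\Lambda_N)/b_N\le1$. The next lemma is an elementary selection device in the spirit of Kuratowski and Ryll-Nardzewski [12].

LEMMA 2. *In a compact metric space one can assign to each nonempty closed set $A$ a point $\sigma(A)\in A$ with the following property. If closed sets $A_N$ eventually contain $A$ and eventually lie in each neighborhood of $A$, then $\sigma(A_N)\to\sigma(A)$.*

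PROOF. Let $\phi$ map the Cantor set continuously onto the space, and put $\sigma(A)=\phi(\min\phi^{-1}A)$. The numbers $\min\phi^{-1}A_N$ are eventually at most $\min\phi^{-1}A$, and their limit points lie in $\phi^{-1}A$. Hence they converge to $\min\phi^{-1}A$. ∎

THEOREM 3. *If Assumptions* 1 *and* 2 *hold at every $\theta_0$, there is a convergent estimate whose limit lies in $C$ and whose cost is at most* 1, *almost surely under every $\theta_0$.*

PROOF. Let $\theta_{N,j}=\sigma\{\theta:R_N(\theta)\le(1+1/j)b_N\}$. By Lemma 1 the set in braces eventually contains $C$ and shrinks to $C$. So $\theta_{N,j}\to\sigma(C)$ for each fixed $j$.

In the manner of Lepskii [14], let $j_N$ be the largest $j\le N$ such that $\theta_{N,j}$ is within $1/i$ of $\theta_{N,i}$ for all $i\le j$. Each fixed $j$ eventually qualifies, so $j_N\to\infty$. Thus $\bar\theta_N=\theta_{N,j_N}$ has cost at most 1. For each $i$ it is eventually within $1/i$ of $\theta_{N,i}$, and so it converges to $\sigma(C)$. ∎

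Theorem 1 compares an estimate with the true parameter, which is less demanding than a comparison with the maximum. The following example shows that this need not help.

THEOREM 4. *There are a compact interval $\Omega$ and a nondecreasing $C^\infty$ function $\eta$ on $\Omega$ for which the family $N(\eta(\theta),1)$ has the following property. For every convergent estimate there is a $\theta_0$, with $C=\{\theta_0\}$, under which*

$$\liminf_{N\to\infty}\Lambda_N(\bar\theta_N)/b_N\le-1\quad\text{with probability one.}$$

This family satisfies Wald's conditions other than identifiability. It also satisfies Assumptions 1 and 2, because up to sign $\mathcal S$ lies in a smooth compact one-parameter class. Since $R_N\ge-\Lambda_N$, the constant in Theorem 3 is best possible.

The proof is a category argument of the kind used for testing by Cover [2] and Dembo and Peres [4]. It is combined with an average over many alternatives, as in Ingster [10].

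PROOF. We first construct $\eta$. Put $\delta_j=1/(j+2)!$ and

$$Y=\Big\{\sum_{j\ge1}e_j\delta_j:e_j\in\{-1,0,1\}\Big\}.$$

Since $\sum_{i>j}\delta_i<\delta_j/2$, this is a Cantor set of measure zero. At level $j$ it has $2\cdot3^{j-1}$ gaps, each shorter than $\delta_j$. Let $Y_0$ be the dense set of points with finitely many nonzero digits. The level of such a point is the index of its last nonzero digit, and the origin has level 0.

Give every gap and every point of $Y_0$ an interval of length $4^{-j}$, where $j$ is its level. Let each interval begin at the total length given to the gaps and points on its left. These intervals fill a compact interval $\Omega$ up to a null set.

Fix a smooth bump function that is positive exactly on $(0,1)$. On the interval belonging to a gap, let $\eta'$ be a rescaled copy of the bump whose integral is the length of the gap. Let $\eta'=0$ elsewhere, and let $\eta(0)=\min Y$. The bumps of level $j$ have $n$th derivatives of size $O(4^{j(n+1)}\delta_j)$, so $\eta$ is $C^\infty$. Because $Y$ is null, $\eta$ equals $a$ throughout the interval belonging to $a\in Y_0$. Each point of $Y\setminus Y_0$ has exactly one preimage.

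Now fix a convergent estimate. Let $P_y$ be the law of the sample when the mean is $y$. Under this law $-\Lambda_N(\bar\theta_N)$ equals

$$D_N(y)=\tfrac N2\big\{(\bar X_N-\eta(\bar\theta_N))^2-(\bar X_N-y)^2\big\}.$$

Fix $0<\beta<1$, an integer $n$, and an event $B$ depending on finitely many observations. Let $O$ be the set of $y\in Y$ such that, for some $N\ge n$,

$$P_y\big(B\cap\{D_N(y)>\beta b_N\}\big)>\tfrac12P_y(B)-1/n.\tag{2}$$

By Fatou's lemma $O$ is open in $Y$. We show that it is dense.

Take $a\in Y_0$. Since $\eta$ is monotone and equals $a$ on a nondegenerate interval, every convergent sequence satisfies $\eta(\bar\theta_N)\le a$ eventually or $\eta(\bar\theta_N)\ge a$ eventually. One of these two events carries at least half of $P_a(B)$. Suppose it is the first. The other case is the same with $-\delta_j$ in place of $\delta_j$.

Choose $\beta<\beta_1<\beta_2<1$, let $M\to\infty$, and put

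$$N_j=\lfloor2\beta_1\delta_j^{-2}\log M\rfloor,\qquad M\le j\le2M.$$

Uniformly in $M<j\le2M$ we have $b_{N_j}\sim\log M$ and $N_{j-1}\delta_j^2\to0$.

Let $Q_j$ be the law under which the observations with indices in $(N_{j-1},N_j]$ have mean $a+\delta_j$ and all others have mean $a$. The ratios $W_j=dQ_j/dP_a$ are independent under $P_a$. Under $Q_j$, the variable $\log W_j$ is normal with mean $\beta_1\log M+o(1)$ and variance twice its mean. Hence $Q_j(W_j>M^{\beta_2})\to0$ uniformly in $j$. The average of the $M$ variables $W_j1\{W_j\le M^{\beta_2}\}$ has $P_a$-variance at most $M^{\beta_2-1}$. It follows that $M^{-1}\sum_jQ_j$ tends to $P_a$ in total variation.

Apply this to the event $B\cap\{\eta(\bar\theta_N)\le a\text{ for all }N\ge N_M\}$. We find an index $j$ with

$$Q_j\big(B\cap\{\eta(\bar\theta_{N_j})\le a\}\big)\ge\tfrac12P_a(B)-o(1).$$

Put $y=a+\delta_j$, which lies in $Y$ for large $M$. On the first $N_j$ observations, $Q_j$ and $P_y$ differ by $o(1)$ in total variation. Also $P_y(B)=P_a(B)+o(1)$.

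Under $P_y$ we have $\bar X_{N_j}-y=O_P(N_j^{-1/2})$, while $N_j\delta_j^2/2\sim\beta_1\log M$. So on the event $\eta(\bar\theta_{N_j})\le a$,

$$D_{N_j}(y)\ge(\beta_1-o_P(1))\log M.$$

Thus (2) holds for large $M$, at a point $y$ as close to $a$ as we please. This proves that $O$ is dense.

Let $\beta$ run through the rationals in $(0,1)$, $n$ through the positive integers, and $B$ through a countable generating algebra of cylinder events. By Baire's theorem some $y\in Y\setminus Y_0$ lies in all the corresponding sets $O$. For this $y$, the event $E=\{D_N(y)>\beta b_N\text{ infinitely often}\}$ satisfies

$$P_y(B\cap E)\ge\tfrac12P_y(B)$$

for every $B$ in the algebra, and hence by approximation for every event $B$. Taking $B=E^c$ gives $P_y(E)=1$. Now let $\beta\uparrow1$. ∎

The function $\eta$ cannot be taken analytic. If it were, $y\mapsto\min\eta^{-1}(y)$ would be continuous outside a finite set. Estimate the mean by a point of that set when one lies within $N^{-1/3}$ of $\bar X_N$, and by maximum likelihood otherwise. Applying the map then gives a convergent estimate with $\Lambda_N\ge0$ eventually.

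We turn to a lower bound at a given $\theta_0$. For cones $T'\subset T$ define

$$\Delta(T',T)=\sup_{\|z\|\le1}\{d(z,T')^2-d(z,T)^2\}.$$

THEOREM 5. *Let Assumptions* 1–3 *hold. With probability one, every sequence converging to a point $\theta^*\in C$ has cost at least $\Delta(T(\theta^*),T)$, and every sequence converging to a point outside $C$ has infinite cost.*

PROOF. The last claim follows from Lemma 1(a). For the first, work along a subsequence of type $z$ and let $\bar\theta_N\to\theta^*$. Whenever $\Lambda_N(\bar\theta_N)\ge0$, the vector $h_{\bar\theta_N}/\lambda_N$ lies in a fixed compact subset of $H$. The limit points of these vectors belong to $T(\theta^*)$, and so does 0. Hence (1) gives

$$\limsup\Lambda_N(\bar\theta_N)/b_N\le\|z\|^2-d(z,T(\theta^*))^2.$$

Apply the same argument to convergent subsequences of maximizers, and use Assumption 3 for the reverse inequality. This yields

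$$\lim\max_\Omega\Lambda_N/b_N=\|z\|^2-d(z,T)^2.\tag{3}$$

Subtract, and recall that every $z$ in the unit ball occurs as a type. ∎

LEMMA 3. *If $T'$ is closed and convex, then $\Delta(T',T)=\sup\{d(u,T'):u\in T,\ \|u\|\le1\}$.*

PROOF. For any cone, $\|z\|^2-d(z,T)^2$ is the supremum of $\langle z,u\rangle_+^2$ over $u\in T$ with $\|u\|\le1$. Let $\Pi$ be the projection onto $T'$. It suffices to prove, for each unit vector $u$, that

$$\sup_{\|z\|\le1}\{\langle z,u\rangle_+^2-\|\Pi z\|^2\}=d(u,T').$$

This is clear if $\Pi u=u$ or $\Pi u=0$. Otherwise write $u=e\cos\varphi+e'\sin\varphi$, where $e=\Pi u/\|\Pi u\|$, the unit vector $e'$ is orthogonal to $e$ and polar to $T'$, and $\sin\varphi=d(u,T')$.

The expression in braces is at most $\langle z,u\rangle_+^2-\langle z,e\rangle_+^2$. If $\langle z,e\rangle<0$, this is at most $\sin^2\varphi$. If $\langle z,e\rangle\ge0$, it is at most $\sin\varphi$, the largest eigenvalue of $u\otimes u-e\otimes e$.

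For equality take $z=e\cos\omega+e'\sin\omega$ with $\omega=\pi/4+\varphi/2$. Then $\Pi z=e\cos\omega$, and the expression equals $\cos^2(\omega-\varphi)-\cos^2\omega=\sin\varphi$. ∎

**3. The exact cost for mixtures.** Let $f(x,t)=\exp\{tx-\psi(t)\}$ be an exponential family relative to a measure $\mu$ on the line with infinite support, and suppose $\psi$ is finite everywhere. The normal location and Poisson families are examples. From now on $\Omega$ is a compact interval of values of $t$.

As in [16], a mixture of order $m$ is parameterized by $\gamma=(\alpha_1,\dots,\alpha_m,\theta_1,\dots,\theta_m)$ in $\Gamma$, the product of the simplex and $\Omega^m$. We apply Section 2 to $\Gamma$. Let the true mixing distribution $G_0$ have atoms $\tau_1<\dots<\tau_k$ with weights $\pi_i>0$. Let $g_0$ be the true density, and put $r=m-k$.

An exponential polynomial has finitely many real zeros, so the functions $x^ne^{tx}$ are linearly independent on the support of $\mu$. In particular $C$ consists of the $\gamma$ whose mixing distribution is $G_0$.

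Put $p_t=f(\cdot,t)/g_0$, and let a dot denote differentiation in $t$. Each derivative of $p_t$ is bounded, uniformly on $\Omega$, by a function $ce^{c|x|}$, and such functions have all moments. Let $L$ be the space of centered linear combinations of the $p_{\tau_i}$ and $\dot p_{\tau_i}$. Let $Q$ be the projection onto $L^\perp$.

With $w(t)=\prod_i(t-\tau_i)^2$, Hermite interpolation at the atoms gives

$$p_t=\sum_{i=1}^k\{A_i(t)p_{\tau_i}+B_i(t)\dot p_{\tau_i}\}+w(t)q_t.\tag{4}$$

Here $\sum A_i=1$, the polynomial $B_i$ is a nonzero multiple of $w(t)/(t-\tau_i)$, and $q_t$ is a divided difference, smooth in $t$. Put $v_t=Qq_t$. Then $p_t-1-w(t)v_t\in L$, and therefore

$$Qh_\gamma=\sum_{j=1}^m\alpha_jw(\theta_j)v_{\theta_j}.\tag{5}$$

For $r\ge1$ and $\mathbf t\in\Omega^r$, let $K(\mathbf t)$ be the convex cone generated by $v_{t_1},\dots,v_{t_r}$. Let $K$ be the union of these cones. Define

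$$\kappa(G_0,\mathbf t)=\sup\{d(u,K(\mathbf t)):u\in K,\ \|u\|\le1\},\qquad\kappa(G_0)=\min_{\mathbf t\in\Omega^r}\kappa(G_0,\mathbf t).$$

Thus $\kappa(G_0)$ measures how well $r$ spare components at fixed places can imitate $r$ spare components that are free to move. The minimum is attained, as will be seen below.

THEOREM 6. (a) *Suppose that $k<m$ and that the $\tau_i$ are interior to $\Omega$. With probability one, every sequence that converges in $\Gamma$ has cost at least $\kappa(G_0)$.*

(b) *There is a convergent estimate $\bar\gamma_N$, constructed without knowledge of $G_0$ or $k$, such that almost surely $\Lambda_N(\bar\gamma_N)\ge0$ for all large $N$. Under the conditions of* (a) *its cost is almost surely $\kappa(G_0)$. If $k=m$, it is eventually a maximum likelihood estimate.*

PROOF. We first verify Assumption 2, allowing any $k\le m$ and any atoms in $\Omega$. We use the rule of signs for Laplace transforms (see Karlin [11]). It states that if $z\ne0$ is a step function on $n+1$ intervals of positive $\mu$-measure, then

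$$t\mapsto\langle z,p_t\rangle=\int z(x)f(x,t)\,d\mu(x)$$

has at most $n$ real zeros, counted with multiplicity. By linear algebra $n$ zeros can be prescribed, and there are then no others.

Prescribe double zeros at the $\tau_i$. The resulting $z$ is orthogonal to $L$, and by (4) the function $\langle z,v_t\rangle=\langle z,p_t\rangle/w(t)$ never vanishes. After rescaling we have $y\in H$ with $\langle y,v_t\rangle\ge1$ on $\Omega$. Hence for every finite positive measure $\xi$ on $\Omega$,

$$\xi(\Omega)\le\|y\|\,\Big\|\int v_t\,d\xi(t)\Big\|.\tag{6}$$

By (5) and (6), each member of $\mathcal S$ is the sum of an element of the unit ball of $L$ and a positive combination of the $v_t$ with total mass at most $\|y\|$. The class $\{v_t\}$ is Lipschitz in $t$ with a coefficient that has all moments. Assumption 2 now follows from the permanence of the Donsker property under sums and convex hulls [17, Sections 2.7 and 2.10].

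Next we identify the cones, under the conditions of (a). For $\gamma^*\in C$, let $\mathbf t(\gamma^*)$ be its list of locations after one occurrence of each $\tau_i$ is deleted. We claim that

$$T(\gamma^*)\subset L+K(\mathbf t(\gamma^*)).\tag{7}$$

Let $\gamma\to\gamma^*$ and $h_\gamma/\epsilon\to u$ along a sequence. By (5) and (6) the coefficients $\alpha_jw(\theta_j)/\epsilon$ are bounded. After passing to a subsequence, $Qu=\sum c_jv_{\theta_j^*}$ with $c_j\ge0$. It remains to show that $c_j=0$ when $\theta_j^*$ is the only occurrence of some $\tau_i$.

Average (4) with the weights of $\gamma$. Linear independence gives $\sum_l\alpha_lB_i(\theta_l)=O(\epsilon)$. For $l\ne j$ the point $\theta_l$ stays away from $\tau_i$, so $\alpha_l|B_i(\theta_l)|=O(\alpha_lw(\theta_l))=O(\epsilon)$. Since $\alpha_j\to\pi_i$ and $B_i$ has a simple zero at $\tau_i$, we get $\theta_j-\tau_i=O(\epsilon)$. Thus $w(\theta_j)=O(\epsilon^2)$ and $c_j=0$. This proves (7).

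For the converse, let $U(\mathbf t,\rho)$ be the set of $\gamma\in\Gamma$ with

$$\theta_1\le\dots\le\theta_k,\qquad|\theta_{k+j}-t_j|\le\rho,\qquad\alpha_{k+j}\le\rho\quad(1\le j\le r).$$

We show the following.

(∗) *If $\mathbf t_n\to\mathbf t$, $\rho_n\to0$, $\epsilon_n=o(\rho_n^4)$ and $u\in L+K(\mathbf t)$, then there are $\gamma_n\in U(\mathbf t_n,\rho_n)$ with $h_{\gamma_n}/\epsilon_n\to u$.*

Write $u=u_0+\sum c_jv_{t_j}$ with $u_0\in L$, and suppress $n$. Choose $\theta_{k+j}\in\Omega$ within $\rho$ of the $j$th coordinate of $\mathbf t_n$ and at distance at least $\rho/(2k)$ from every $\tau_i$. Put $\alpha_{k+j}=\epsilon c_j/w(\theta_{k+j})$, which is $O(\epsilon\rho^{-2})$. The vector

$$\epsilon\Big(u_0+\sum_jc_jv_{\theta_{k+j}}\Big)-\sum_j\alpha_{k+j}(p_{\theta_{k+j}}-1)$$

lies in $L$ and has norm $O(\epsilon\rho^{-2})$. Write it as $\sum_i(a_ip_{\tau_i}+a_i'\dot p_{\tau_i})$ with $\sum a_i=0$. For $i\le k$ set

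$$\alpha_i=\pi_i\Big(1-\sum_j\alpha_{k+j}\Big)+a_i,\qquad\theta_i=\tau_i+a_i'/\pi_i.$$

The atoms are interior, so $\gamma\in U(\mathbf t_n,\rho)$ for large $n$. Taylor's formula in $H$ gives

$$h_\gamma=\epsilon\Big(u_0+\sum_jc_jv_{\theta_{k+j}}\Big)+O(\epsilon^2\rho^{-4}),$$

which proves (∗).

Taking $\rho_n=\epsilon_n^{1/5}$ in (∗) and using (7), we see that $T=L+K$ and that Assumption 3 holds. Since $K\subset L^\perp$, Lemma 3 gives

$$\Delta(L+K(\mathbf t),T)=\kappa(G_0,\mathbf t).\tag{8}$$

Part (a) follows from (7), (8) and Theorem 5.

For (b) we need continuity of $\kappa(G,\mathbf t)$ as $G$ ranges over the distributions with exactly $k$ atoms, where $k<m$. The definition makes sense also when atoms lie at endpoints. We may write

$$\kappa(G,\mathbf t)=\max_\xi\min_{c\ge0}\frac{\|\int v_t\,d\xi-\sum c_jv_{t_j}\|}{\|\int v_t\,d\xi\|},$$

where $\xi$ runs over the compact set of probability measures with at most $r$ atoms. By dominated convergence $\langle v_t,v_{t'}\rangle$ is jointly continuous in $(G,t,t')$. By (6) and compactness, $\|\int v_t\,d\xi\|$ is bounded below over all probability measures $\xi$, locally uniformly in $G$. So $c$ may locally be confined to a fixed compact set, and $\kappa(G,\mathbf t)$ is jointly continuous. The set $\mathcal A(G)$ of minimizing $\mathbf t$ is therefore nonempty and has a closed graph.

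To construct the estimate, consider the mixing distributions with at most $m$ atoms whose mixture distribution function is uniformly within $N^{-1/3}$ of the empirical one. If there are none, choose the estimate arbitrarily. Otherwise let $\hat k$ be the least number of atoms among them, a minimum distance rule in the spirit of Henna [9]. Let $\mathcal G_N$ be the compact set of those with $\hat k$ atoms.

If $\hat k=m$, use a maximum likelihood estimate with ordered locations. If $\hat k<m$, use $\hat k$ for $k$ in the definitions above and put

$$\mathbf t_N=\sigma\Big(\bigcup_{G\in\mathcal G_N}\mathcal A(G)\Big).$$

Then let $\bar\gamma_N$ maximize the likelihood over $U(\mathbf t_N,1/\log N)$. All choices are made from measurable compact-valued correspondences, so they can be made measurably.

The empirical distribution function is almost surely within $N^{-1/3}$ of the true one for all large $N$. By compactness and identifiability of the mixing distribution, eventually $\hat k=k$ and $G_0\in\mathcal G_N$, and $\mathcal G_N$ shrinks to $G_0$. If $k=m$, Lemma 1(a) finishes the proof.

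If $k<m$, Lemma 2 gives $\mathbf t_N\to\mathbf t^*=\sigma(\mathcal A(G_0))$. The set $U(\mathbf t_N,1/\log N)$ meets $C$, so $\Lambda_N(\bar\gamma_N)\ge0$ and every limit point of $\bar\gamma_N$ is in $C$. Such a limit point has its last $r$ weights equal to zero, its last $r$ locations equal to $\mathbf t^*$, and its first $k$ locations in order. There is only one such point, so $\bar\gamma_N$ converges.

Finally suppose that the atoms are interior. Along a subsequence of type $z$, (1) and (∗) with $\epsilon_N=\lambda_N$ give

$$\liminf\Lambda_N(\bar\gamma_N)/b_N\ge\|z\|^2-d(z,L+K(\mathbf t^*))^2.$$

By (3), (8) and Lemma 1(b), the cost is at most $\kappa(G_0,\mathbf t^*)=\kappa(G_0)$. Equality follows from (a). ∎

It remains to see how large the constant is.

THEOREM 7. (a) *For a fixed family, interval $\Omega$ and distribution $G_0$, there are positive constants $c_1,c_2$ such that for all $m>k$,*

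$$c_1(m-k)^{-2}\le\kappa(G_0)\le c_2(m-k)^{-2}.$$

(b) *For mixtures of two normal distributions with unit variance and means in $[-A,A]$, when the true distribution is $N(0,1)$,*

$$\kappa=\Big(1-\frac{A^4}{2(e^{A^2}-1-A^2)}\Big)^{1/2}.$$

PROOF. For the upper bound in (a) we may assume $r\ge2$, since $\kappa\le1$. Take $\mathbf t$ equally spaced and including both endpoints. Linear interpolation puts each $v_t$ within $O(r^{-2})$ of $K(\mathbf t)$. By (6) and convexity the same is true of every $u\in K$ with $\|u\|\le1$.

For the lower bound, fix $2k+3$ intervals of positive $\mu$-measure. For $t_0\in\Omega$ choose a unit step function $z_0$ on them for which $\langle z_0,p_t\rangle$ has the zeros of $w(t)(t-t_0)^2$. As before $z_0\perp L$, and

$$\frac{\langle z_0,v_t\rangle}{(t-t_0)^2}=\frac{\langle z_0,p_t\rangle}{w(t)(t-t_0)^2}$$

never vanishes. The right side is a divided difference, jointly continuous in $(z_0,t_0,t)$, and the admissible triples form a compact set. With a suitable sign we therefore have

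$$\langle z_0,v_{t_0}\rangle=0,\qquad\langle z_0,v_t\rangle\le-c(t-t_0)^2\quad(t\in\Omega),$$

where $c>0$ does not depend on $t_0$.

Given $\mathbf t$, choose $t_0$ at distance at least $\delta=|\Omega|/(2r)$ from all its coordinates. Let $M=\max_t\langle y,v_t\rangle$ and $z=z_0+(c\delta^2/M)y$. Then $\langle z,\cdot\rangle\le0$ on $K(\mathbf t)$, while $\langle z,v_{t_0}\rangle\ge c\delta^2/M$. Both $\|z\|$ and $\|v_{t_0}\|$ are bounded independently of $r$, so $\kappa(G_0,\mathbf t)\ge c_1r^{-2}$.

In (b), $L$ is spanned by $x$ and $v_t=(e^{tx-t^2/2}-1-tx)/t^2$. Hence $\langle v_s,v_t\rangle=\Phi(st)$, where

$$\Phi(u)=\frac{e^u-1-u}{u^2}=\int_0^1(1-a)e^{au}\,da$$

is positive and increasing. So $\kappa(G_0,t)$ is the sine of the largest angle between $v_t$ and some $v_s$.

For $t\ge0$, the squared cosine of the angle between $v_t$ and $v_{-A}$ is

$$\frac{\Phi(-At)^2}{\Phi(t^2)\Phi(A^2)}\le\frac{\Phi(0)}{\Phi(A^2)}.$$

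The case $t\le0$ is symmetric. For $t=0$ the squared cosine is $\Phi(0)/\Phi(s^2)$, which is least at $s=\pm A$. Therefore $\kappa^2=1-\Phi(0)/\Phi(A^2)$. ∎

For $A=1$ the constant is about $0.55$. In that model any sequence whose likelihood stays above $(\log N)^{-0.5}$ times the maximum fails to converge, however its components are labeled. The estimate of Theorem 6 does converge, and it eventually stays above $(\log N)^{-0.6}$ times the maximum.

Under the conditions of Theorem 6(a), the maximum likelihood estimate of the correct order has cost exactly 1, by (3) and Lemma 3 with $T'=L$. Theorem 7 shows that keeping the spare components at well chosen places can be much cheaper than removing them, and that the cost tends to zero as their number grows. We have not determined the least cost when a true atom lies at an endpoint, or when the component parameter has more than one dimension.

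## REFERENCES

[1] CHEN, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32** 47–63.

[2] COVER, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1** 862–871.

[3] DACUNHA-CASTELLE, D. and GASSIAT, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.* **27** 1178–1209.

[4] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[5] DUDLEY, R. M. and PHILIPP, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete* **62** 509–552.

[6] FENG, Z. D. and MCCULLOCH, C. E. (1996). Using bootstrap likelihood ratios in finite mixture models. *J. Roy. Statist. Soc. Ser. B* **58** 609–617.

[7] GASSIAT, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 897–906.

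[8] GASSIAT, E. and VAN HANDEL, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

[9] HENNA, J. (1985). On estimating of the number of constituents of a finite mixture of continuous distributions. *Ann. Inst. Statist. Math.* **37** 235–240.

[10] INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

[11] KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

[12] KURATOWSKI, K. and RYLL-NARDZEWSKI, C. (1965). A general theorem on selectors. *Bull. Acad. Polon. Sci.* **13** 397–403.

[13] LE, D., PHAM, T., RINALDO, A. and HO, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

[14] LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

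[15] LIU, X. and SHAO, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* **31** 807–832.

[16] REDNER, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* **9** 225–228.

[17] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[18] WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
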